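\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\bE}{{\bm E}}
\newcommand{\bQ}{{\bm Q}}
\newcommand{\bX}{{\bm X}}
\newcommand{\Ecal}{{\mathcal E}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Hcal}{{\mathcal H}}
\newcommand{\Mcal}{{\mathcal M}}
\newcommand{\Ncal}{{\mathcal N}}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Scal}{{\mathcal S}}
\newcommand{\Wcal}{{\mathcal W}}
\newcommand{\Zcal}{{\mathcal Z}}
\newcommand{\nd}{{\mathfrak n}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{proposition}{Proposition}[section]
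\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{Multiplicative kernels for portfolio valuation on fine time grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boudabsa and Filipovi\'c learn the value process of a portfolio with a kernel that is a product over the $T$ time steps, from $n$ paths simulated under a product measure. We ask how well a fixed Brownian payoff can be learned in this way as the time grid is refined, if the kernel and the measure are chosen optimally for that payoff. For $T^m\ll n\ll (T/\log T)^{m+1}$, the best limiting error is exactly the distance from the payoff to the products of a lognormal variable and a polynomial of degree $m$. The lower bound needs no symmetry, spectral or higher moment conditions. Its threshold is sharp, including the logarithm. For a call option, error $\eps$ requires of order $(T/\log T)^{m}$ paths, where $m$ grows like $\eps^{-4/3}$. Giving up either product structure makes the sample size independent of the grid.
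\end{abstract}

\section{Introduction}\label{secintro}

The value of a portfolio at a future date is a conditional expectation of its cash flow, and risk managers need it as a function of the scenario. Boudabsa and Filipovi\'c \cite{BF} obtain this function for all dates from a single kernel ridge regression. We recall their method for a Brownian driver.

Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$ under the pricing measure $\Q$, with filtration $(\Wcal_\tau)$. On a grid with $T$ steps, the driver $X=(X_1,\dots,X_T)$ consists of the normalized increments
\[ X_t=\sqrt T\,(W_{t/T}-W_{(t-1)/T}). \]
Its law is the standard Gaussian measure $\gamma$ on $\R^{dT}$, and it generates the filtration $(\Fcal_t)$. We fix a discounted payoff $F\in L^2=L^2(\Wcal_1,\Q)$ and discretizations $f_T(X)$ that converge to $F$ in $L^2$ as $T\to\infty$. The value process is $V_t=\E[f_T(X)\mid\Fcal_t]$.

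One chooses a kernel $k$ on $\R^{dT}$, with reproducing kernel Hilbert space (RKHS) $\Hcal$, and a sampling measure $\widetilde\Q\sim\gamma$, with density $w$. Given an i.i.d.\ sample $\bX=(X^{(1)},\dots,X^{(n)})$ from $\widetilde\Q$ and $\lambda>0$, the estimator $f_\bX$ solves
\begin{equation}\label{KRR}
 \min_{h\in\Hcal}\ \frac1n\sum_{i=1}^n\frac{(f_T(X^{(i)})-h(X^{(i)}))^2}{w(X^{(i)})}+\lambda\|h\|_\Hcal^2 .
\end{equation}
It lies in the span of the kernel sections,
\[ \Scal_\bX=\spn\{k(\cdot,X^{(1)}),\dots,k(\cdot,X^{(n)})\}. \]
To get $\E[f_\bX(X)\mid\Fcal_t]$ in closed form, \cite[Section~5]{BF} takes $k$ to be a product over the time steps. The sampling measure singled out in \cite[Lemma~3.6]{BF} is then a product too, as are those used in the experiments.

\begin{definition}
A \emph{product scheme} consists of a kernel and a sampling measure of the form
\[ k(x,y)=\prod_{t=1}^T k_t(x_t,y_t),\qquad \widetilde\Q=\widetilde\Q_1\times\dots\times\widetilde\Q_T\sim\gamma, \]
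where each $k_t$ is a measurable kernel on $\R^d$ with separable RKHS and $\E[k_t(X_t,X_t)]<\infty$.
\end{definition}

What can product schemes learn when the grid is refined? A European option is the same random variable whether we simulate in monthly or in daily steps, so one would like a sample size that does not depend on $T$. The error bounds in \cite{BF} have a dimension-free rate in $n$, but their constants may depend on $T$. Indeed, \cite[Section~6]{BF} reports unsatisfactory accuracy for $dT\ge60$. It also suggests tailoring the sampling measure to the payoff. We therefore allow every factor $k_t$ and $\widetilde\Q_t$ to depend on $F$, $T$ and $n$, and we ask for the best error within this whole class.

Counting dimensions does not answer the question, because the payoff is fixed before the kernel is chosen. The kernel $f_T(x)f_T(y)$ learns $f_T$ from a single path on which it does not vanish. If $F$ is a Black--Scholes stock price, this kernel is even a product.

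It turns out that one lognormal factor is all that tailoring can supply. Let $e_m(F)$ be the distance from $F$ to the set of random variables $\exp(\int_0^1a^\top dW)\,\pi$, where $a$ is deterministic and $\pi$ is a polynomial of degree at most $m$ in $W$. We prove that
\begin{equation}\label{main}
 \text{the best limiting $L^2$-error of product schemes is $e_m(F)$ whenever } T^m\ll n\ll (T/\log T)^{m+1}.
\end{equation}
The upper bound is attained by \eqref{KRR}. The lower bound holds for all elements of $\Scal_\bX$ at once, hence for any regularization, weighting or loss. It also has a version for the value at each positive risk horizon. The logarithm in \eqref{main} cannot be removed: for a payoff $\varphi(W_1)$ on one asset, the span reaches the level $e_{m+1}(F)$ as soon as $n\gg(T/\log T)^{m+1}$.

Our results belong to the literature on the polynomial barrier for kernel methods in large dimension $D$. For inner product kernels on the sphere, \cite{GMMM} show that sample sizes between $D^m$ and $D^{m+1}$ recover the best polynomial of degree $m$ and nothing more. A barrier for rotationally invariant kernels and more general data is given in \cite{DWY}. General kernels are treated in \cite{MMM,MS} under hypercontractivity or concentration conditions on the eigenfunctions. Closest to our setting is \cite{ZLCL}, which finds exact rates of ridge regression for bounded product kernels whose factors have geometrically decaying eigenvalues, with a ratio of order $1/D$. Lower bounds for arbitrary kernels, as in \cite{KMS}, concern a class of targets and not a single one. To our knowledge, \eqref{main} is the first barrier for a fixed target that covers all product kernels and all product sampling measures. In this generality both the limiting space and the threshold differ from the known ones.

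The proof rests on a bound for the expected projection onto the span of random tensors with independent entries. The conditioning of such tensors is studied in \cite{BCMV,ADM,V} under Gaussian, anti-concentration or subgaussian assumptions. We cannot impose any of these, since the entries are arbitrary functions of the sample.

We identify a function $g$ on $\R^{dT}$ with the random variable $g(X)$. We write $\|\cdot\|$ for the $L^2$-norm and for operator norms, $|\cdot|$ for Euclidean norms and cardinalities, and $\preceq$ for the semidefinite order. We put $H=L^2([0,1];\R^d)$ and $W(h)=\int_0^1h^\top dW$ for $h\in H$. Probability and expectation over the sample are denoted by $\bQ$ and $\bE$, and $\Pi_\bX$ is the orthogonal projection of $L^2$ onto $\Scal_\bX$. Unless stated otherwise, limits are taken as $T\to\infty$ with $d$ fixed, and $a\ll b$ means $a/b\to0$.

Section~\ref{secapprox} describes the limiting spaces, and Section~\ref{secsample} states the main results. Section~\ref{sectensor} gives the bound for random tensors. Section~\ref{secbeyond} shows how to remove the barrier, and Section~\ref{secex} treats the call option and the kernels used in \cite{BF}. Section~\ref{secconc} lists open questions. Appendix~\ref{appfacts} states the known results that we use, and Appendix~\ref{appproofs} holds the proofs.

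\section{Approximation by exponential polynomials}\label{secapprox}

For $m\in\N_0$, let $\Pcal_m$ be the closure in $L^2$ of the polynomials of degree at most $m$ in the variables $W(h)$, $h\in H$. This is the sum of the Wiener chaoses of orders $0,\dots,m$.

\begin{definition}
The \emph{exponential polynomials} of degree $m$ with exponent $a\in H$ form the space
\[ \Ecal_m(a)=\{\e^{W(a)}\pi\mid \pi\in\Pcal_m\}. \]
For $F\in L^2$ we set $e_m(F)=\inf_{a\in H}\dist(F,\Ecal_m(a))$.
\end{definition}

Taking $a=0$ shows that $e_m(F)$ decreases to zero as $m\to\infty$. We will recognize $\Ecal_m(a)$ by means of the test variables
\begin{equation}\label{test}
 G=\prod_{\ell=1}^j\big(W(h_\ell)-\langle h_\ell,a\rangle_H\big),\qquad h_\ell=v_\ell1_{J_\ell},
\end{equation}
where $v_\ell\in\R^d$ and $J_1,\dots,J_j$ are disjoint subintervals of $[0,1]$.

\begin{lemma}\label{lemE}
\begin{enumerate}
\item $\Ecal_m(a)$ is the orthogonal complement in $L^2$ of the variables \eqref{test} with $j>m$.
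\item The infimum in $e_m(F)$ is attained. In particular, $e_m(F)=0$ if and only if $F\in\Ecal_m(a)$ for some $a$.
\item If $d=1$ and $F=\varphi(W_\tau)$ with $\tau\in(0,1]$, then $e_m(F)=\|F-\e^{cW_\tau}\pi(W_\tau)\|$ for some $c\in\R$ and some univariate polynomial $\pi$ of degree at most $m$.
\end{enumerate}
\end{lemma}

\section{Sample estimation}\label{secsample}

We begin with the barrier. The first statement says that, in the limit, the whole span collapses into a single space of exponential polynomials.

\begin{theorem}\label{thmlower}
Let $m\in\N_0$ and $n\ll(T/\log T)^{m+1}$. For every $T$, take any product scheme.
\begin{enumerate}
\item Every sequence $T\to\infty$ has a subsequence, and an $a\in H$, such that along the subsequence
\[ \bE\|\Pi_\bX G\|^2\to0\quad\text{for all } G\perp\Ecal_m(a). \]
\item For all $F\in L^2$ and $\eps>0$, we have $\bQ[\dist(F,\Scal_\bX)\le e_m(F)-\eps]\to0$.
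\item Let $t/T\to\tau\in(0,1]$ and $F_\tau=\E[F\mid\Wcal_\tau]$. For all $\eps>0$, we have
\[ \bQ\Big[\inf_{h\in\Scal_\bX}\|V_t-\E[h(X)\mid\Fcal_t]\|\le e_m(F_\tau)-\eps\Big]\to0 .\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since the schemes are arbitrary, the convergence in (ii) and (iii) is uniform over all product schemes. It therefore persists if the scheme is tuned on an independent pilot sample of any size, or if the training sample is used to select among a bounded number of kernels.
\end{remark}

Next we show that the barrier is attained. For $a\in H$, define $\bm a\in\R^{dT}$ by $\bm a_t=\sqrt T\int_{(t-1)/T}^{t/T}a(s)\,ds$. For $\beta\in(0,1/4]$, consider the product scheme
\begin{equation}\label{tilted}
 k(x,y)=\e^{\bm a^\top(x+y)-2|\bm a|^2+\beta x^\top y},\qquad \widetilde\Q=\Ncal(2\bm a,I_{dT}).
\end{equation}
Its sections are exponentials of affine functions, so their conditional expectations are in closed form.

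\begin{theorem}\label{thmupper}
\begin{enumerate}
\item Let $m\in\N_0$ and $n\gg T^m$, and let $a$ attain $e_m(F)$. There are $\beta_T,\lambda_T>0$ such that the estimator \eqref{KRR} for the scheme \eqref{tilted} satisfies $\|f_T-f_\bX\|\to e_m(F)$ in probability.
\item Let $d=1$, $F=\varphi(W_1)$, $m\ge1$ and $n\gg(T/\log T)^m$. For the kernel $k(x,y)=\e^{x^\top y/8}$, there are product sampling measures such that $\dist(F,\Scal_\bX)\to e_m(F)$ or, more precisely, $\bQ[\dist(F,\Scal_\bX)>e_m(F)+\eps]\to0$ for all $\eps>0$, with convergence to $e_m(F)$ if also $n\ll(T/\log T)^{m+1}$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thmlower}(ii) and \ref{thmupper}(i) together give \eqref{main}. With Lemma~\ref{lemE}(ii), they also show that product schemes reach vanishing error with polynomially many paths if and only if $F$ is an exponential polynomial.

Theorem~\ref{thmupper}(ii) concerns the span only. We do not claim that \eqref{KRR} finds the good element at this sample size. The sampling measure perturbs a fixed path at about $\frac12\log T$ random dates. Each sample then touches of order $(\log T)^m$ monomials of degree $m$, while paths with fewer than $m$ perturbations occur often enough to cancel all lower degrees.

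To express the results as a sample complexity, let $N_T(F,\eps)$ be the least $n$ for which some product scheme satisfies $\bQ[\dist(F,\Scal_\bX)\le\eps]\ge1/2$.

\begin{corollary}\label{corN}
Let $m\ge1$ and $e_m(F)<\eps<e_{m-1}(F)$. There are $c,C>0$ such that, for all large $T$,
\[ c\,(T/\log T)^m\le N_T(F,\eps)\le C\,T^m. \]
If $d=1$ and $F=\varphi(W_1)$, then $N_T(F,\eps)$ has the exact order $(T/\log T)^m$.
\end{corollary}

\section{Random tensors}\label{sectensor}

Let $g$ be a polynomial that is affine in each $x_t$. Up to a factor, its inner product with a section of a product kernel is the value of $g$ at a random point with independent coordinates. To prove Theorem~\ref{thmlower}, we must correct a test variable slightly so that it vanishes at $n$ such points. Nothing is known about the laws of the coordinates. We therefore replace their means and variances by truncated versions, in the spirit of the classical norming of sums \cite[Chapter~XVII]{Fe}.

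\begin{definition}
Let $p\in(0,1)$. A random vector $\xi$ in $\R^d$ is \emph{$p$-standard} if
\[ \bE[\xi1_{\{|\xi|\le1\}}]=0\quad\text{and}\quad\bE[\min(|\xi|^2,1)]=p. \]
\end{definition}

\begin{lemma}\label{lemstandard}
Let $p\in(0,1)$. Every random vector $\eta$ in $\R^d$ without atoms can be written as $\eta=\nu+\rho\xi$, with constants $\nu\in\R^d$ and $\rho>0$ and a $p$-standard $\xi$.
\end{lemma}

So the following theorem restricts only location and scale. We write $\zeta_I=(\zeta_t)_{t\in I}$.

\begin{theorem}\label{thmtensor}
Let $1/(2p)\in\N$. For $t=1,\dots,T$, let $\zeta_t=s_t\xi_t$, where the $\xi_t$ are independent and $p$-standard and $s_t\in(0,1]$. Let $I_1,\dots,I_j\subset\{1,\dots,T\}$ be disjoint sets, each containing at least $r$ indices with $s_t=1$, where $pr\ge136j\log(1/p)$. Let $\Pi$ be the orthogonal projection onto the span of $n$ independent copies of $\zeta_{I_1}\otimes\dots\otimes\zeta_{I_j}$. Then
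\begin{equation}\label{tensorbound}
 \|\bE\,\Pi\|\le13^j\big(np^j+p\log(dT)\big).
\end{equation}
\end{theorem}

For $r$ of order $T$, the smallest admissible $p$ is of order $(\log T)/T$. This is the source of the threshold in Theorem~\ref{thmlower}.

\section{Beyond product schemes}\label{secbeyond}

The barrier needs both product structures, and closed form valuation needs neither. For $x\in\R^{dT}$, let $\omega_x\in H$ be the step function $\omega_x(\tau)=T^{-1/2}\sum_{t\le\lceil\tau T\rceil}x_t$. Consider the Gaussian kernel on paths,
\begin{equation}\label{pathkernel}
 k(x,y)=\e^{-\|\omega_x-\omega_y\|_H^2}=\e^{-(x-y)^\top A(x-y)},\qquad A_{st}=\frac{T+1-\max(s,t)}{T^2}\,I_d .
\end{equation}
Kernels of this kind and their Gaussian embeddings are well known, see \cite{CS,WD}. Put $z=(X_1,\dots,X_t,0,\dots,0)-y$. Let $b$ and $A_+$ be the parts of $Az$ and $A$ with time indices larger than $t$. A Gaussian integral gives
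\[ \E[k(X,y)\mid\Fcal_t]=\det(I+2A_+)^{-1/2}\exp\big(-z^\top Az+2b^\top(I+2A_+)^{-1}b\big). \]
The next result is a simple consequence of the theory in \cite{BF}.

\begin{proposition}\label{propbeyond}
Let $\eps>0$. In each of the following cases there is an $n$, depending only on $F$ and $\eps$, such that for all large $T$ and a suitable $\lambda$ the estimator \eqref{KRR} satisfies $\bQ[\|f_T-f_\bX\|\le\eps]\ge1-\eps$.
\begin{enumerate}
\item The payoff $F\in L^2$ is arbitrary, $k$ is given by \eqref{pathkernel}, and $\widetilde\Q=\gamma$.
\item The payoff is $f_T(X)=F=\varphi(W_{1/T_0},W_{2/T_0},\dots,W_1)\in L^4$ with $\varphi$ continuous, $T$ is a multiple of $T_0$, $k(x,y)=\e^{x^\top y/8}$, and $\widetilde\Q\sim\gamma$ is a suitable measure that is not a product.
\end{enumerate}
\end{proposition}

\section{Examples}\label{secex}

We first consider the Black--Scholes call with $d=1$, zero interest rate, volatility $\sigma>0$ and strike $K>0$,
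\[ F=\varphi(W_1)=(S_0\e^{\sigma W_1-\sigma^2/2}-K)^+ . \]
Let $x_0$ be the value of $W_1$ at which the stock price equals $K$, and let $\nd$ be the standard normal density.

\begin{proposition}\label{propcall}
As $m\to\infty$,
\[ e_m(F)^2\sim c_F\,m^{-3/2},\qquad c_F=\frac{\sigma^2K^2\nd(x_0)}{3\pi}. \]
Moreover, $e_m(F_\tau)>0$ for all $m\in\N_0$ and $\tau\in(0,1]$.
\end{proposition}

By Corollary~\ref{corN}, for every $\eps\in(0,e_0(F))$ that is not one of the numbers $e_m(F)$, the sample size $N_T(F,\eps)$ has the exact order $(T/\log T)^{m(\eps)}$, and
\[ m(\eps)\sim c_F^{2/3}\eps^{-4/3}\quad\text{as }\eps\to0 .\]
Here $T\to\infty$ is taken before $\eps\to0$. By Theorem~\ref{thmlower}(iii), polynomially many paths do not give a consistent estimate of the Black--Scholes price at any fixed positive horizon either.

Our second example is the family $k(x,y)=\e^{-\alpha|x-y|^2+\beta x^\top y}$, with $\alpha\ge0$ and $\beta\in[0,1/2)$, sampled under $\widetilde\Q=\Ncal(0,s^2I_{dT})$. In \cite[Section~6]{BF} the parameters $\alpha$, $\beta$ and $\lambda$ are fitted on the training sample, which Theorem~\ref{thmlower} does not cover. However, this family is invariant under sign changes. The standard dimension argument, as in \cite{KMS}, then applies and gives a bound for finite $T$. For $A\subset\{1,\dots,dT\}$, let $x_A$ be the product of the scalar coordinates in $A$, and put $\widehat f(A)=\E[f_T(X)X_A]$.

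\begin{lemma}\label{lemGEK}
Let $\Scal^\ast_\bX$ be the span of the sections at $X^{(1)},\dots,X^{(n)}$ of all kernels in this family. Then
\[ \bE\dist(f_T,\Scal_\bX^\ast)^2\ge\sum_{j=0}^{dT}\Big(\sum_{|A|=j}\widehat f(A)^2-n\max_{|A|=j}\widehat f(A)^2\Big)^+ .\]
\end{lemma}

For the call, $\widehat f(A)$ depends only on $|A|$. Hence, on average, at most a fraction $n/\binom Tj$ of the squared norm of its multilinear part of degree $j$ is learned, however the hyperparameters are fitted.

\section{Conclusion}\label{secconc}

On fine time grids, product schemes learn exactly the exponential polynomials, and each further degree costs a factor of at least $T/\log T$ in the number of paths. No tuning of the factors avoids this. A sample size that is stable under refinement requires dependence across time, in the kernel or in the sampling measure, and both are compatible with closed form valuation.

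Some questions remain. We have not determined the error in the window between $(T/\log T)^m$ and $T^m$ for general payoffs, nor whether ridge regression itself can gain the logarithm. Our lower bound is void at $\tau=0$, where the value is a constant. It would also be useful to have a version for the L\'evy drivers of \cite[Section~5]{BF}.

\begin{appendix}

\section{Some facts about Wiener chaos and random matrices}\label{appfacts}

\subsection{Wiener chaos}\label{appchaos}

The following facts can be found in \cite{J}. Polynomials in the variables $W(h)$ are dense in $L^q$ for $q<\infty$. The variables \eqref{test} with $a=0$ and fixed $j$ span a dense subspace of the $j$th chaos. Conditioning on $W_\tau$ maps $\Pcal_m$ to polynomials of degree at most $m$ in $W_\tau$. Hypercontractivity states that
\begin{equation}\label{hyper}
 \|\pi\|_{L^4}\le3^{m/2}\|\pi\|,\quad\pi\in\Pcal_m .
\end{equation}

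Let $Z_a=\exp(W(a)-\|a\|_H^2/2)$ and $d\Q^a=Z_a\,d\Q$. By the Cameron--Martin theorem, $W^a=W-\int_0^\cdot a(s)\,ds$ is a Brownian motion under $\Q^a$. By \eqref{hyper} and the Cauchy--Schwarz inequality, the norms of $L^2(\Q)$ and $L^2(\Q^a)$ are equivalent on polynomials of degree at most $m$. So $\Pcal_m$ is the same space for $(W,\Q)$ and for $(W^a,\Q^a)$. Likewise, multiplication by $\e^{W(a)}$ is bounded from $\Pcal_m$ to $L^2$.

The orthonormal Hermite polynomials $H_j$ for the weight $\nd$ satisfy, for fixed $x$ and $j\to\infty$,
\begin{equation}\label{hermite}
 H_j(x)\sqrt{\nd(x)}=\pi^{-1/2}j^{-1/4}\big(\cos(x\sqrt{j+1/2}-j\pi/2)+o(1)\big),
\end{equation}
see \cite[Section~8.22]{Sz}.

\subsection{Random matrices}\label{appmatrix}

Let $M$ be a sum of independent random $N\times N$ matrices, each between $0$ and $I$ in the semidefinite order. The matrix Chernoff inequalities \cite[Theorem~5.1.1]{Tr} give
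\begin{align}
 \bE\|M\|&\le2\|\bE M\|+\log N,\label{chernoffup}\\
 \bQ[\lambda_{\min}(M)\le\mu/2]&\le N\e^{-\mu/8}\quad\text{if }\bE M\succeq\mu I,\ \mu>0.\label{chernofflow}
\end{align}

Let $\phi$ be a random vector in $\R^N$ with $\bE[\phi\phi^\top]=I$ and $\bE[(u^\top\phi)^4]\le C|u|^4$ for all $u$, where $C$ is fixed. By \cite[Theorem~1.1]{O}, if $n\gg N$, then independent copies $\phi_i$ satisfy
\begin{equation}\label{lowertail}
 \bQ\Big[\frac1n\sum_{i=1}^n\phi_i\phi_i^\top\succeq\frac12I\Big]\to1 .
\end{equation}

Finally, the function $\psi(y)=y/(1+y)$ is operator monotone on $[0,\infty)$. For any matrix $A$ and vector $c$, completing squares gives
\begin{equation}\label{variational}
 c^\top\psi(A^\top A)c=\max_u\big(2u^\top Ac-|u|^2-|A^\top u|^2\big)=\min_b\big(|A(c-b)|^2+|b|^2\big).
\end{equation}
The minimizer $b$ vanishes at the indices of the zero columns of $A$.

\section{Proofs}\label{appproofs}

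\subsection{Proof of Lemma~\ref{lemE}}

(i): For $V\in L^2$, put $U=V/Z_a$. H\"older's inequality gives $U\in L^{3/2}(\Q^a)$, and $\E[VG]=\E_{\Q^a}[UG]$. The variables \eqref{test} span a dense subspace of the $j$th chaos of $W^a$, and by \eqref{hyper} this also holds in the norm of $L^3(\Q^a)$. So $V$ is orthogonal to those with $j>m$ if and only if $U$ annihilates all chaoses of $W^a$ of order greater than $m$. This is the case if $U\in\Pcal_m$.

Conversely, suppose that $U$ annihilates these chaoses. By \eqref{hyper}, $U$ defines a bounded functional on $\Pcal_m\subset L^2(\Q^a)$, which is represented by some $\pi\in\Pcal_m$. Then $U-\pi$ annihilates all polynomials. These are dense in $L^3(\Q^a)$, so $U=\pi$.

(ii): Let $(a_l)$ be a minimizing sequence, and let $V_l$ be the projection of $F$ onto $\Ecal_m(a_l)$. Along a subsequence, $V_l$ converges weakly to some $V$ with $\|F-V\|\le e_m(F)$. We can further assume that either $a_l$ converges weakly to some $a$, or $\|a_l\|_H\to\infty$.

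In the first case, the test variables for $a_l$ converge in $L^2$ to those for $a$. So $V\in\Ecal_m(a)$ by (i).

In the second case, write $V_l=Z_{2a_l}^{1/2}\pi_l$, where $\pi_l\in\Pcal_m$ has norm at most $\|F\|$ in $L^2(\Q^{2a_l})$. The event $A_l=\{W(a_l)\le\|a_l\|_H^2\}$ satisfies $\Q[A_l]\to1$ and $\Q^{2a_l}[A_l]\to0$. By \eqref{hyper}, $\E[V_l^21_{A_l}]\le3^m\|F\|^2\,\Q^{2a_l}[A_l]^{1/2}\to0$. So $V_l\to0$ in probability, and $V=0\in\Ecal_m(0)$.

(iii): Let $Z_a\pi$ be a best approximation. Conditioning it on $W_\tau$ does not increase its distance to $F$. By Bayes' rule, $\E[Z_a\pi\mid W_\tau]=\E[Z_a\mid W_\tau]\,\E_{\Q^a}[\pi\mid W_\tau]$, which has the stated form.

\subsection{Proof of Lemma~\ref{lemstandard}}

Let $\Phi(\nu,\rho)=\bE\min(|\eta-\nu|^2/\rho^2,1)$ and $\Phi_\ast(\rho)=\inf_\nu\Phi(\nu,\rho)$. For $\rho<\rho'$ we have $\Phi_\ast(\rho')\le\Phi_\ast(\rho)\le(\rho'/\rho)^2\Phi_\ast(\rho')$, so $\Phi_\ast$ is continuous. It tends to $0$ as $\rho\to\infty$. Since $\eta$ has no atoms, $\Phi_\ast(\rho)\ge1-\sup_\nu\bQ[|\eta-\nu|\le\rho]\to1$ as $\rho\to0$. Hence $\Phi_\ast(\rho)=p$ for some $\rho$. The infimum is attained at some $\nu$, because $\Phi(\cdot,\rho)$ is continuous and tends to $1$ at infinity.

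Let $A=\{|\eta-\nu|\le\rho\}$. The quadratic function $\nu'\mapsto\bE[|\eta-\nu'|^21_A]/\rho^2+\bQ[A^c]$ dominates $\Phi(\cdot,\rho)$ and agrees with it at $\nu$. It is thus minimal at $\nu$, which means that $\bE[(\eta-\nu)1_A]=0$.

\subsection{Proof of Theorem~\ref{thmtensor}}

We add one tensor factor at a time. A \emph{subset of rate $q$} contains each $i\in\{1,\dots,n\}$ independently with probability $q$.

\begin{lemma}\label{lemblock}
Let $z_1,\dots,z_n$ be fixed vectors in a Euclidean space $\Zcal$, and let $P_B$ be the orthogonal projection onto $\spn\{z_i\mid i\in B\}$. Put $\delta=\|\bE P_B\|$, where $B$ is a subset of rate $2p$. Let $\zeta$ be as in Theorem~\ref{thmtensor}, with independent copies $\zeta^{(i)}$. Let $J$ contain at least $r\ge68/p$ indices with $s_t=1$. Then the orthogonal projection $\Pi$ onto $\spn\{\zeta_J^{(i)}\otimes z_i\mid i\le n\}$ satisfies
\[ \|\bE\,\Pi\|\le3\delta+n\e^{-pr/136}. \]
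\end{lemma}

\begin{proof}
We can assume that $\delta\le1/2$ and, after discarding zero vectors and rescaling, that $|z_i|=1$. Note that $\bE P_B\preceq\delta I$ also holds for every rate below $2p$.

Let $\Lambda$ be the largest eigenvalue of $\sum_iz_iz_i^\top$, with unit eigenvector $u$. For $B$ of rate $2p$, the vector $y=\sum_{i\in B}(u^\top z_i)z_i$ has $\bE y=2p\Lambda u$ and $\bE|y|^2\le(2p\Lambda)^2+2p\Lambda$. By the Cauchy--Schwarz inequality, $(2p\Lambda)^2=(\bE[y^\top P_Bu])^2\le\delta\,\bE|y|^2$. Hence
\begin{equation}\label{Lambda}
 p\Lambda\le\delta\le1/2 .
\end{equation}

The Gram matrix of the vectors $\zeta_J^{(i)}\otimes z_i$ is $\Gamma=\sum_{t\in J}Y_t$, where $Y_t=A_t^\top A_t$ and $A_t$ has the columns $\zeta_t^{(i)}\otimes z_i$. The $Y_t$ are independent. We claim that
\begin{equation}\label{claim}
 \bE\,\psi(Y_t)\succeq\frac p{17}I\quad\text{if }s_t=1.
\end{equation}
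To prove this, we fix such a $t$ and omit it from the notation. Let $q=\bQ[|\xi|>1]$ and $v=p-q$. The set $B=\{i\mid|\xi^{(i)}|>1\}$ of large entries has rate $q$. Given $B$ and the large entries, the other $\xi^{(i)}$ are independent, centered and bounded by one. Their second moment is $\bar v=v/(1-q)\in[v,p]$.

\emph{Step 1: small entries.} Let $z_i'=(I-P_B)z_i$, which vanishes for $i\in B$. Let $Y'$ be the Gram matrix of the vectors $\xi^{(i)}\otimes z_i'$, and put $D=\diag(|z_i'|^2)$. Then $Y'\preceq Y$, $\bE[Y'\mid B]=\bar vD$ and $\bE D\succeq\frac12I$. By centering, the matrix $\bE[Y'^2\mid B]$ is diagonal. By \eqref{Lambda}, its $i$th entry is at most
\[ \bar v|z_i'|^4+\bar v^2\sum_{l\ne i}(z_l^\top z_i')^2\le\bar v(1+p\Lambda)|z_i'|^2\le\tfrac32\bar v|z_i'|^2 .\]
For $y\ge0$ we have $\psi(y)\ge\frac45y-\frac4{25}(y+y^2)$. Therefore
\begin{equation}\label{small}
 \bE\,\psi(Y)\succeq\bE\,\psi(Y')\succeq\tfrac25\bar v\,\bE D\succeq\frac v5I .
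\end{equation}

\emph{Step 2: large entries.} Let $A_L$ be obtained from $A$ by setting the columns outside $B$ to zero. Fix $c\in\R^n$, and let $u$ be the maximizer in \eqref{variational} for $A_L$. Given $B$ and the large entries, $A$ has mean $A_L$, and $|A^\top u|^2$ has mean at most $|A_L^\top u|^2+p\Lambda|u|^2$. Inserting $\frac23u$ in the maximum for $A$ and using \eqref{Lambda}, we obtain
\begin{equation}\label{dropsmall}
 \bE\,\psi(Y)\succeq\tfrac23\,\bE\,\psi(A_L^\top A_L).
\end{equation}

We now symmetrize. Assign each index independently to $B^+$, to $B^-$ or to neither, with probabilities $q$, $q$ and $1-2q$. For $i\in\widehat B=B^+\cup B^-$, draw $\xi^{(i)}$ independently from the law of $\xi$ given $|\xi|>1$. Let $A^\pm$ have the columns $1_{\{i\in B^\pm\}}\xi^{(i)}\otimes z_i$, and put $\widehat A=A^+-A^-$. Both $A^\pm$ are distributed as $A_L$. Their minimizers $b^\pm$ in \eqref{variational} are supported on the disjoint sets $B^\pm$, so that
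\[ \widehat A(c-b^+-b^-)=A^+(c-b^+)-A^-(c-b^-). \]
Inserting $b^++b^-$ in the minimum for $\widehat A$ gives
\begin{equation}\label{symm}
 \bE\,\psi(\widehat A^\top\widehat A)\preceq4\,\bE\,\psi(A_L^\top A_L).
\end{equation}

The columns of $\widehat A$ are independent and symmetric, so the left side of \eqref{symm} is diagonal. Let $d_i=|(I-P_{\widehat B\setminus\{i\}})z_i|\le1$, and let $\bm e_i$ be the $i$th unit vector. For $i\in\widehat B$, projecting the second tensor factor shows that $|\widehat A(\bm e_i-b)|\ge|1-b_i|\,d_i$. By \eqref{variational},
\[ \psi(\widehat A^\top\widehat A)_{ii}\ge\min_{b_i}\big((1-b_i)^2d_i^2+b_i^2\big)=\frac{d_i^2}{1+d_i^2}\ge\frac{d_i^2}2 .\]
The variable $d_i$ is independent of the event $\{i\in\widehat B\}$, which has probability $2q$, and $\bE d_i^2\ge1-\delta\ge1/2$. Thus $\bE\,\psi(\widehat A^\top\widehat A)\succeq\frac q2I$. With \eqref{dropsmall} and \eqref{symm} we get $\bE\,\psi(Y)\succeq\frac q{12}I$. Averaging this bound and \eqref{small} with weights $\frac{12}{17}$ and $\frac5{17}$ proves \eqref{claim}.

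\emph{Step 3: the projection.} Since $\Gamma\succeq\sum_t\psi(Y_t)$, it follows from \eqref{claim} and \eqref{chernofflow} that $\Gamma\succeq\frac{pr}{34}I$ outside an event of probability at most $n\e^{-pr/136}$.

Fix a unit vector $\theta=(\theta_t)_{t\in J}$ with $\theta_t\in\R^d\otimes\Zcal$. For every $t\in J$, the set $B_t=\{i\mid|\xi_t^{(i)}|>1\}$ has rate at most $p$. Put $\theta_t'=(I\otimes(I-P_{B_t}))\theta_t$. Then $\bE|\theta-\theta'|^2\le\delta$, and the large entries drop out of
\[ y_i=\langle\theta',\zeta_J^{(i)}\otimes z_i\rangle=\sum_{t:\,i\notin B_t}\langle\theta_t',\zeta_t^{(i)}\otimes z_i\rangle .\]
Given all sets $B_t$, the vector $\theta'$ is fixed, and the $\zeta_t^{(i)}$ in this sum are independent and centered with second moments at most $p$. Hence $\bE|y|^2\le p\Lambda\,\bE|\theta'|^2\le\delta$. On the event $\Gamma\succeq\frac{pr}{34}I$ we have $|\Pi\theta'|^2=y^\top\Gamma^{-1}y\le\frac12|y|^2$, and so $|\Pi\theta|^2\le2|\theta-\theta'|^2+|y|^2$. Taking expectations gives the lemma.
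\end{proof}

Let $\delta_\ell(n)$ be the norm of the expected projection for the first $\ell$ factors and $n$ copies. We show by induction that $\delta_\ell(n)\le13^\ell(np^\ell+p\log(dT))$ for all $n\ge0$ and $\ell\le j$. For $\ell=0$ the tensors equal $1\in\R$, and $\delta_0(n)\le n$.

For the step, we condition on $z_i=\zeta^{(i)}_{I_1}\otimes\dots\otimes\zeta^{(i)}_{I_{\ell-1}}$ and apply Lemma~\ref{lemblock} with $J=I_\ell$. This is allowed since $pr\ge136\log2>68$. It gives $\delta_\ell(n)\le3\,\bE\delta+np^j$, where $\delta$ now depends on the $z_i$.

To bound $\bE\delta$, assign the indices independently and uniformly to $L=1/(2p)$ classes $C_1,\dots,C_L$. Each class is a subset of rate $2p$. By Jensen's inequality, $\bE\delta\le L^{-1}\bE\|\sum_lP_{C_l}\|$. Given the classes, the projections $P_{C_l}$ are independent, and their means have norms $\delta_{\ell-1}(|C_l|)$. By \eqref{chernoffup} and the induction hypothesis,
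\[ \bE\delta\le2\cdot13^{\ell-1}\big(2np^\ell+p\log(dT)\big)+2p(\ell-1)\log(dT). \]
Since $12\cdot13^{\ell-1}+1\le13^\ell$ and $6\cdot13^{\ell-1}+6(\ell-1)\le13^\ell$, the induction is complete.

\subsection{Proof of Theorem~\ref{thmlower}}

\emph{Step 1: reduction to polynomials.} Let $\Mcal\subset L^2$ be the space of polynomials that are affine in each $x_t$. Its monomials are orthonormal. The projection of $k(\cdot,X^{(i)})$ onto $\Mcal$ is $\prod_t(c_t^{(i)}+x_t^\top b_t^{(i)})$, where $(c_t^{(i)},b_t^{(i)})\in\R^{1+d}$ is a function of $X_t^{(i)}$. Let $\Pi^0$ be the projection onto the span of these $n$ polynomials. For $g\in\Mcal$, the polynomial $g-\Pi^0g$ is orthogonal to $\Scal_\bX$. So $\|\Pi_\bX g\|\le\|\Pi^0g\|$.

Add independent $\Ncal(0,\vartheta^2I_{1+d})$ vectors to all $(c_t^{(i)},b_t^{(i)})$, and let $\Pi^\vartheta$ be the resulting projection. As $\vartheta\to0$, every vector of the original span is a limit of vectors of the perturbed spans. Hence $\Delta=\|\Pi^0(I-\Pi^\vartheta)\|\to0$, and we fix $\vartheta>0$ such that $\bE\Delta^2\le1/T$.

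The perturbed polynomials are a.s.\ nonzero multiples of $\prod_t(1+x_t^\top\eta_t^{(i)})$. Here the $\eta^{(i)}$ are independent copies of a vector $\eta$ with independent components $\eta_t$ without atoms. The inner product of $g\in\Mcal$ with this product is $g(\eta^{(i)})$. Thus $\Pi^\vartheta g=0$ if $g$ vanishes at all $\eta^{(i)}$.

\emph{Step 2: equalizing the scales.} Choose $\kappa\to\infty$ so slowly that $\kappa\le\log T$ and $n(\kappa^2\log T/T)^{m+1}\to0$. Put $p=1/(2\lceil T/(\kappa^2\log T)\rceil)$. By Lemma~\ref{lemstandard}, $\eta_t=\nu_t+\rho_t\xi_t$ with $p$-standard $\xi_t$. Let $R$ consist of the $\lceil T/\kappa\rceil$ indices with the largest $\rho_t$. Then
\begin{equation}\label{params}
 |R|\ll T,\qquad p|R|\gg\log T,\qquad np^{m+1}\to0,\qquad p\log T\to0 .
\end{equation}
Let $\rho=\min_{t\in R}\rho_t$ and $\alpha_t=\min(1,\rho/\rho_t)$, and define the points $y^{(i)}$ by
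\[ y_t^{(i)}=\alpha_t\eta_t^{(i)}=\mu_t+\rho\zeta_t^{(i)},\qquad\mu_t=\alpha_t\nu_t,\qquad\zeta_t=s_t\xi_t,\qquad s_t=\min(1,\rho_t/\rho). \]
We have $s_t=1$ for $t\in R$ and $\alpha_t=1$ for $t\notin R$. The set $R$ and the vector $\mu$ are deterministic.

The substitution $x_t\mapsto\alpha_tx_t$ is a contraction of $\Mcal$. It fixes the polynomials that do not involve $x_R$, and it maps polynomials vanishing at all $y^{(i)}$ to polynomials vanishing at all $\eta^{(i)}$. Hence, if $g\in\Mcal$ does not involve $x_R$ and $g'\in\Mcal$ vanishes at all $y^{(i)}$, Step 1 gives
\begin{equation}\label{reduce}
 \|\Pi_\bX g\|\le\|g-g'\|+\Delta\|g\| .
\end{equation}

\emph{Step 3: correcting a product.} Fix $j>m$. Let $I_1,\dots,I_j$ be disjoint deterministic sets, each with at least $\lfloor(|R|-m)/j\rfloor$ elements of $R$. For a tensor $\theta$, put $g_\theta(x)=\langle\theta,\bigotimes_\ell(x-\mu)_{I_\ell}\rangle\in\Mcal$. The second moment matrix of $(X-\mu)_{I_\ell}$ has norm $1+|\mu_{I_\ell}|^2$, so that $\|g_\theta\|^2\le|\theta|^2\prod_\ell(1+|\mu_{I_\ell}|^2)$.

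Let $\Pi$ be as in Theorem~\ref{thmtensor}. By \eqref{params}, that theorem applies for large $T$ and gives $\|\bE\,\Pi\|\to0$. Moreover, $g_{\theta-\Pi\theta}$ vanishes at all $y^{(i)}$. We take $\theta=u_1\otimes\dots\otimes u_j$ with deterministic $u_\ell$. Then for $g=\prod_\ell u_\ell^\top(x-\mu)_{I_\ell}$ we have found a random $g'\in\Mcal$, in the variables of $I_1\cup\dots\cup I_j$ only, that vanishes at all $y^{(i)}$ and satisfies
\begin{equation}\label{correct}
 \bE\|g-g'\|^2\le o(1)\prod_{\ell=1}^j|u_\ell|^2(1+|\mu_{I_\ell}|^2).
\end{equation}

Order the indices by decreasing $|\mu_t|$. Let $D$ consist of the first $m$ indices in $R$ and the first $m$ indices outside $R$, and put $M^2=\sum_{t\notin D}|\mu_t|^2$. After passing to a subsequence, either $M$ is bounded or $M\to\infty$. The $G$ with $\bE\|\Pi_\bX G\|^2\to0$ form a closed subspace of $L^2$, so it is enough to treat test variables.

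\emph{Step 4: bounded $M$.} The step functions $a_T=\sqrt T\sum_{t\notin D}\mu_t1_{((t-1)/T,t/T]}$ have norm $M$ in $H$. Along a further subsequence they converge weakly to some $a$. Let $G$ be as in \eqref{test} with $j>m$.

Let $I_\ell^0$ be the set of $t\notin R\cup D$ with $((t-1)/T,t/T]\subset J_\ell$. Let $h_{\ell,T}$ be the restriction of $h_\ell$ to the union of these cells. Since $|R\cup D|\ll T$, we have $h_{\ell,T}\to h_\ell$ in $H$. Therefore
\[ g(X)=\prod_{\ell=1}^j\sum_{t\in I_\ell^0}\frac{v_\ell^\top(X_t-\mu_t)}{\sqrt T}=\prod_{\ell=1}^j\big(W(h_{\ell,T})-\langle h_{\ell,T},a_T\rangle_H\big)\to G\quad\text{in }L^2 .\]
Split $R\setminus D$ into $j$ parts whose sizes differ by at most one, and add the $\ell$th part to $I_\ell^0$ to obtain $I_\ell$. Then $g$ has the form in Step 3, with $u_\ell$ vanishing on $R$, $|u_\ell|\le\|h_\ell\|_H$ and $|\mu_{I_\ell}|\le M$. Now \eqref{reduce} and \eqref{correct} give $\bE\|\Pi_\bX G\|^2\to0$. By Lemma~\ref{lemE}(i), this proves (i) in this case.

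\emph{Step 5: unbounded $M$.} We show that $\bE\|\Pi_\bX G\|^2\to0$ for all $G\in L^2$, so that any $a$ will do. Let $R'$ consist of the first $\lceil T/M\rceil+m$ indices outside $R$. Then $|R\cup R'|\ll T$, and $\sum_{t\in(R\cup R')\setminus D}|\mu_t|^2\ge M$ for large $T$.

Take $j=m+1$. Deal the elements of $R$, in order, cyclically to $I_1,\dots,I_j$, and do the same with $R'$. For $b_1\ge b_2\ge\dots\ge0$ and $\ell\le j$ we have $b_\ell+b_{\ell+j}+\dots\ge j^{-1}\sum_{l\ge j}b_l$. Hence $|\mu_{I_\ell}|^2\ge M/j\to\infty$. With $u_\ell=-\mu_{I_\ell}/|\mu_{I_\ell}|^2$ we obtain
\[ \prod_{\ell=1}^ju_\ell^\top(X-\mu)_{I_\ell}=\prod_{\ell=1}^j(1+u_\ell^\top X_{I_\ell})\to1\quad\text{in }L^2, \]
and the product on the right of \eqref{correct} tends to one. So there is a random $\chi\in\Mcal$, in the variables of $R\cup R'$ only, that vanishes at all $y^{(i)}$ and satisfies $\bE\|1-\chi\|^2\to0$.

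Let $G$ be any variable \eqref{test} with $a=0$, with any number of factors. As in Step 4, $G$ is the limit of deterministic polynomials $g\in\Mcal$ that do not involve $x_{R\cup R'}$. Then $g'=g\chi$ lies in $\Mcal$ and vanishes at all $y^{(i)}$, and $\|g-g'\|=\|g\|\,\|1-\chi\|$. By \eqref{reduce}, $\bE\|\Pi_\bX G\|^2\to0$. These $G$ span a dense subspace of $L^2$, which completes the proof of (i).

\emph{Step 6: the error bounds.} It suffices to prove (ii) along the subsequences in (i). Let $G$ be the component of $F$ orthogonal to $\Ecal_m(a)$, so that $\|G\|\ge e_m(F)$. For every $h\in\Scal_\bX$,
\[ \|G\|\,\|F-h\|\ge\langle F-h,G-\Pi_\bX G\rangle\ge\|G\|^2-\|F\|\,\|\Pi_\bX G\|, \]
and (ii) follows. For (iii), note that $\E[h(X)\mid\Fcal_t]$ lies in the span belonging to the product scheme in which $k_s$ is replaced by $1$ for all $s>t$. Also $V_t=\E[f_T(X)\mid\Wcal_{t/T}]\to F_\tau$ in $L^2$. So (iii) is (ii) applied to this scheme and to $F_\tau$.

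\subsection{Proof of Theorem~\ref{thmupper}}

(i): For \eqref{tilted} we have $w(x)=\e^{2\bm a^\top x-2|\bm a|^2}$ and $k(x,y)=\sqrt{w(x)w(y)}\,\e^{\beta x^\top y}$. As in \cite[Section~3]{BF}, $f_\bX=\sqrt w\,\widetilde h$, where $\widetilde h$ is the unweighted ridge estimator of $\widetilde f=f_T/\sqrt w$ for the kernel $\e^{\beta x^\top y}$. Denoting the norm of $L^2(\widetilde\Q)$ by $\|\cdot\|_\sim$, we have $\|f_T-f_\bX\|=\|\widetilde f-\widetilde h\|_\sim$.

Let $\phi$ be the vector of an $L^2(\widetilde\Q)$-orthonormal basis of the polynomials of degree at most $m$ on $\R^{dT}$. Its length is $N=\binom{dT+m}m\ll n$. By \eqref{hyper} and \eqref{lowertail}, the event $\Omega_T$ on which its empirical Gram matrix dominates $\frac12I$ has probability tending to one. On $\Omega_T$, the empirical squared loss $\mathcal L$ for $\widetilde f$ has a unique minimizer $\widehat\pi$ among these polynomials.

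We first let the kernel become flat, an idea that goes back to \cite{DF}; see \cite{BATU} for ridge regression. Fix $T$ and a sample in $\Omega_T$, put $\lambda=\beta^{m+1/2}$, and let $\beta\to0$. The RKHS norm for $\e^{\beta x^\top y}$ is $\|h\|_\beta^2=\sum_j\beta^{-j}\|h_j\|_1^2$, where $h_j$ is the homogeneous part of degree $j$ of the power series $h$. Comparison with $\widehat\pi$ gives
\[ \mathcal L(\widetilde h)+\lambda\|\widetilde h\|_\beta^2\le\mathcal L(\widehat\pi)+O(\beta^{1/2}). \]
Hence $\|\widetilde h_{>m}\|_{1/4}^2\le(4\beta)^{m+1}\|\widetilde h\|_\beta^2=O(\beta^{1/2})$. Since $|h(x)|\le\e^{|x|^2/8}\|h\|_{1/4}$, it follows that $\widetilde h_{>m}\to0$ pointwise and in $L^2(\widetilde\Q)$. Then $\mathcal L(\widetilde h_{\le m})\le\mathcal L(\widehat\pi)+o(1)$, so $\widetilde h_{\le m}\to\widehat\pi$. We can thus choose a deterministic $\beta_T$ with $\bQ[\Omega_T\cap\{\|\widetilde h-\widehat\pi\|_\sim>1/T\}]\le1/T$.

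Next we compare $\widehat\pi$ with the $L^2(\widetilde\Q)$-projection $\pi^\ast$ of $\widetilde f$. For a function $u$, let $u^\perp$ be its residual after this projection, and let $\mathcal Du$ be the least squares fit of $u^\perp$. The map $\mathcal D$ is linear, and $\mathcal D\widetilde f=\widehat\pi-\pi^\ast$. On $\Omega_T$,
\[ \|\mathcal Du\|_\sim^2\le\frac2n\sum_{i=1}^nu^\perp(X^{(i)})^2\quad\text{and}\quad\|\mathcal Du\|_\sim^2\le4\Big|\frac1n\sum_{i=1}^nu^\perp(X^{(i)})\phi(X^{(i)})\Big|^2 .\]
The first bound has mean at most $2\|u\|_\sim^2$. If $|u|\le C$, then by \eqref{hyper} the second has mean $O(C^2N/n)\to0$. We apply the second to $\widetilde f1_{\{|\widetilde f|\le C\}}$ and the first to the remainder, whose squared norm is $\E[f_T^21_{\{|f_T|>C\sqrt w\}}]$. This tends to zero as $C\to\infty$, uniformly in $T$, because the $f_T^2$ are uniformly integrable and $\log w(X)$ is tight. Hence $\|\widehat\pi-\pi^\ast\|_\sim\to0$ in probability.

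Finally, $\|\widetilde f-\pi^\ast\|_\sim$ is the distance from $f_T$ to the products of $\e^{\bm a^\top X}$ and polynomials of degree at most $m$ in $X$. Its lower limit is at least $e_m(F)$ by definition. Its upper limit is at most $\dist(F,\Ecal_m(a))=e_m(F)$, because $\bm a^\top X\to W(a)$ and every $W(h)$ is a limit of linear functions of $X$, with convergence of all moments and exponential moments.

(ii): By Lemma~\ref{lemE}(iii), there is a $c\in\R$ such that it suffices to show $\dist(\e^{cW_1}H_j(W_1),\Scal_\bX)\to0$ in probability for $j\le m$. The polynomials $U_j=T^{-j/2}\sum_{|A|=j}x_A$ converge in $L^2$ to the iterated It\^o integrals $H_j(W_1)/\sqrt{j!}$. So we may replace $H_j(W_1)$ by $U_j$.

Let $p=(\log T)/(2T)$, so that $np^m\to\infty$. Let $B_1,\dots,B_n$ be independent subsets of $\{1,\dots,T\}$, containing each date independently with probability $p$. For $\vartheta>0$ we first take $X_t^{(i)}=8(c/\sqrt T+\vartheta1_{\{t\in B_i\}})$. Then
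\begin{equation}\label{sections}
 k(\cdot,X^{(i)})=\sum_{A\subset B_i}\vartheta^{|A|}u_A,\qquad u_A=\e^{cW_1}\prod_{t\in A}\frac{\e^{\vartheta x_t}-1}\vartheta,
\end{equation}
and $u_A\to\e^{cW_1}x_A$ in $L^2$ as $\vartheta\to0$.

A given set with fewer than $m$ elements differs from all $B_i$ with probability at most $\exp(-np^{m-1}(1-p)^T)$. Since $(1-p)^T\sim T^{-1/2}$, this is at most $\exp(-\sqrt T/\log T)$ for large $T$. So, with probability tending to one, all these sets occur among the $B_i$. On this event, \eqref{sections} and induction on $|A|$ show that $u_A\in\Scal_\bX$ for all $|A|<m$. Hence $\Scal_\bX$ also contains $\sum_i\sum_{A\subset B_i,|A|\ge m}\vartheta^{|A|-m}u_A$. As $\vartheta\to0$, the distance to $\Scal_\bX$ thus tends to zero for $\e^{cW_1}U_j$, $j<m$, and for $\e^{cW_1}\widehat U_m$, where
\[ \widehat U_m=T^{-m/2}\sum_{|A|=m}\frac{|\{i\mid A\subset B_i\}|}{np^m}\,x_A .\]
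The counts are binomial with parameters $n$ and $p^m$. Therefore $\bE\|\widehat U_m-U_m\|^2\le1/(np^m)\to0$, and this convergence is preserved under multiplication by $\e^{cW_1}$. A small enough $\vartheta=\vartheta_T$ thus gives the claim for a discrete product measure.

To make the measure equivalent to $\gamma$, add independent centered Gaussian noise to all $X_t^{(i)}$. The sections depend continuously on the sample points, so the distance from a fixed vector to their span is upper semicontinuous. The claim therefore persists if, for each $T$, the noise variance is small enough. The matching lower bound for $n\ll(T/\log T)^{m+1}$ is Theorem~\ref{thmlower}(ii).

\subsection{Proof of Corollary~\ref{corN}}

Both theorems hold along subsequences of $T$. If $N_T\ll(T/\log T)^m$ along a subsequence, then Theorem~\ref{thmlower}(ii) with $m-1$ in place of $m$ contradicts $\eps<e_{m-1}(F)$. If $N_T\gg T^m$ along a subsequence, then we can choose $n<N_T$ with $n\gg T^m$, and Theorem~\ref{thmupper}(i) contradicts the minimality of $N_T$. The last claim follows in the same way from Theorem~\ref{thmupper}(ii).

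\subsection{Proof of Proposition~\ref{propbeyond}}

(i): The variables $\exp(-\|W-\omega\|_H^2)$, $\omega\in H$, span a dense subspace of $L^2$. Indeed, if $G$ is orthogonal to them, then the image of the signed measure $G\e^{-\|W\|_H^2}d\Q$ under $W$ has a vanishing Laplace transform on $H$, and so $G=0$.

Choose a finite combination, with coefficients $c_l$ and centers $\omega_l$, within $\delta$ of $F$. Replace $W$ by $\omega_X$ and each $\omega_l$ by its cell averages. This gives $h_T\in\Hcal$ with $\|h_T\|_\Hcal\le C=\sum_l|c_l|$ and $\limsup\|f_T-h_T\|\le\delta$. For $\lambda$ with $\lambda C^2\le\delta^2$, the minimizer $f_\lambda$ of $\|f_T-h\|^2+\lambda\|h\|_\Hcal^2$ satisfies $\limsup\|f_T-f_\lambda\|^2\le2\delta^2$. Since $k(x,x)=1$, the proof of \cite[Theorem~3.1]{BF} gives $\bE\|f_\bX-f_\lambda\|^2\le\|f_T-f_\lambda\|^2/(\lambda^2n)$. Take $\delta$ small and $n\ge\lambda^{-2}$, and apply Markov's inequality.

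(ii): Consider first the grid with $T_0$ steps and $w=1$. Exponentials span a dense subspace, and $F$ and $\sqrt{k(X,X)}$ lie in $L^4$. By \cite[Lemma~2.3, Theorem~3.1 and Remark~3.3]{BF}, some $\lambda_0$ and $n$ give an error of at most $\eps/2$ with probability at least $1-\eps/2$.

Let $U:\R^{dT_0}\to\R^{dT}$ be the linear isometry for which $U^\top X$ is the driver on the coarse grid. For $\vartheta\in(0,1)$, put $D=\{x\mid|x-UU^\top x|\le\vartheta\}$ and $w=\vartheta+(1-\vartheta)1_D/\gamma(D)$. Let $\lambda$ be $\lambda_0$ divided by the value of $w$ on $D$. The vectors $U^\top X^{(i)}$ are standard Gaussian, and with probability at least $1-n\vartheta$ all $X^{(i)}$ lie in $D$. In that case $f_\bX$ is the unweighted ridge estimator with parameter $\lambda_0$. This estimator is a continuous $L^2$-valued function of the sample points. At the points $UU^\top X^{(i)}$ it equals the estimator on the coarse grid. So the claim holds for small $\vartheta$.

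\subsection{Proof of Proposition~\ref{propcall}}

For the upper bound we take $a=0$. In the sense of distributions, $\varphi''=\sigma K\delta_{x_0}+\varphi_2$, where $\varphi_2(W_1)\in L^2$. Two Gaussian integrations by parts give
\[ \E[FH_j(W_1)]=\frac{\sigma K\nd(x_0)H_{j-2}(x_0)+\E[\varphi_2(W_1)H_{j-2}(W_1)]}{\sqrt{j(j-1)}}. \]
The squares of the second terms sum to $o(m^{-2})$ over $j>m$. By \eqref{hermite}, $\nd(x_0)(H_j(x_0)^2+H_{j+1}(x_0)^2)\sim1/(\pi\sqrt j)$. Hence
\[ \dist(F,\Pcal_m)^2\sim\frac{\sigma^2K^2\nd(x_0)}{2\pi}\sum_{j>m}j^{-5/2}\sim c_F\,m^{-3/2}. \]

For the lower bound we work in $L^2(\R,dx)$. By Lemma~\ref{lemE}(iii), $e_m(F)=\|u-v\|$, where $u=\varphi\sqrt\nd$ and $v$ is $\e^{cx}\sqrt{\nd(x)}$ times a polynomial of degree at most $m$. As $v$ is an orthogonal projection of $u$, we have $\|v\|\le\|u\|$. Moreover, $v$ is a translate by $2c$ of a combination of the Hermite functions $\chi_j=H_j\sqrt\nd$, $j\le m$. From $2\chi_j'=\sqrt j\chi_{j-1}-\sqrt{j+1}\chi_{j+1}$ we obtain $\|v^{(l)}\|\le(m+l)^{l/2}\|v\|$.

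Fix $\delta>0$, and put $l=\lceil\delta m\rceil$ and $\Omega^2=(1+\delta)(m+l)$. The part of $v$ with frequencies above $\Omega$ then has norm at most $(1+\delta)^{-l/2}\|u\|$, whatever $c$ is. On the other hand, $u''$ is the sum of $\sigma K\sqrt{\nd(x_0)}\,\delta_{x_0}$ and an integrable function. So its Fourier transform satisfies $|\widehat u(\omega)|^2\sim\sigma^2K^2\nd(x_0)\omega^{-4}$, and the part of $u$ above $\Omega$ has squared norm
\[ \frac1{2\pi}\int_{|\omega|>\Omega}|\widehat u(\omega)|^2\,d\omega\sim c_F\,\Omega^{-3}. \]
Thus $\liminf m^{3/2}e_m(F)^2\ge c_F(1+\delta)^{-3}$, and we let $\delta\to0$.

Finally, $F_\tau$ is a nonzero continuous function of $W_\tau$ that decays faster than every exponential at $-\infty$. It is therefore not an exponential times a polynomial, and $e_m(F_\tau)>0$ by Lemma~\ref{lemE}(iii).

\subsection{Proof of Lemma~\ref{lemGEK}}

A Gaussian integral gives $\E[k(X,y)X_A]=\E[k(X,y)]\,b^{|A|}y_A$ with $b=(2\alpha+\beta)/(1+2\alpha)$. So for every $h\in\Scal_\bX^\ast$, the vector $(\E[h(X)X_A])_{|A|=j}$ lies in the span of the $n$ vectors $(X_A^{(i)})_{|A|=j}$. Let $P_j$ be the projection onto this span, and put $\widehat f_j=(\widehat f(A))_{|A|=j}$. By Bessel's inequality, $\dist(f_T,\Scal_\bX^\ast)^2\ge\sum_j|(I-P_j)\widehat f_j|^2$. Changing the sign of one scalar coordinate in all sample points preserves their law. Hence $\bE P_j$ is diagonal. Its trace is at most $n$, so $\bE|P_j\widehat f_j|^2\le n\max_{|A|=j}\widehat f(A)^2$, and the lemma follows.

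\end{appendix}

\begin{thebibliography}{GMMM21}

\bibitem[ADM+18]{ADM} N.~Anari, C.~Daskalakis, W.~Maass, C.~Papadimitriou, A.~Saberi, and S.~Vempala. Smoothed analysis of discrete tensor decomposition and assemblies of neurons. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[BATU23]{BATU} S.~Barthelm\'e, P.-O.~Amblard, N.~Tremblay, and K.~Usevich. Gaussian process regression in the flat limit. \emph{Ann. Statist.}, 51, 2023.

\bibitem[BCMV14]{BCMV} A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan. Smoothed analysis of tensor decompositions. In \emph{Proceedings of STOC}, 2014.

\bibitem[BF22]{BF} L.~Boudabsa and D.~Filipovi\'c. Machine learning with kernels for portfolio valuation and risk management. \emph{Finance Stoch.}, 26, 2022. Numbering as in arXiv:1906.03726, version dated 8 April 2021.

\bibitem[CS10]{CS} A.~Christmann and I.~Steinwart. Universal kernels on non-standard input spaces. In \emph{Advances in Neural Information Processing Systems 23}, 2010.

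\bibitem[DF02]{DF} T.~A.~Driscoll and B.~Fornberg. Interpolation in the limit of increasingly flat radial basis functions. \emph{Comput. Math. Appl.}, 43, 2002.

\bibitem[DWY21]{DWY} K.~Donhauser, M.~Wu, and F.~Yang. How rotational invariance of common kernels prevents generalization in high dimensions. In \emph{Proceedings of ICML}, 2021.

\bibitem[Fel71]{Fe} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

\bibitem[GMMM21]{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Jan97]{J} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[KMS20]{KMS} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In \emph{Proceedings of COLT}, 2020.

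\bibitem[MMM22]{MMM} S.~Mei, T.~Misiakiewicz, and A.~Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.

\bibitem[MS24]{MS} T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

\bibitem[Oli16]{O} R.~I.~Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.

\bibitem[Sze75]{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem[Tro15]{Tr} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem[Ver20]{V} R.~Vershynin. Concentration inequalities for random tensors. \emph{Bernoulli}, 26, 2020.

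\bibitem[WD22]{WD} G.~Wynne and A.~B.~Duncan. A kernel two-sample test for functional data. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem[ZLCL26]{ZLCL} Y.~Zhou, Y.~Li, Y.~Cheng, and Q.~Lin. Large dimensional kernel ridge regression: extending to product kernels. arXiv:2605.14524, 2026.

\end{thebibliography}

\end{document}
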